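# NORMALIZED CUTS AND INVERSE EXIT TIMES CAN SELECT DIFFERENT CLUSTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Nadler proved that the normalized cut of a partition into weakly coupled clusters is close to the sum of the inverse exit times from those clusters. We determine how far this agreement of values extends to the partitions that minimize the two quantities. Consider weighted graphs with a fixed number of clusters, nodewise coupling at most $\varepsilon$, internal spectral gaps at least $\Gamma$, and volume ratios at least $r$, with $\Gamma$ bounded away from $1$. As $R=\Gamma\sqrt r/\varepsilon\to\infty$, the largest fraction of the volume on which the minimizers can disagree is $R^{-(1+o(1))h(\Gamma)/(\kappa\varepsilon)}$. Here $h$ is an explicit entropy function, $\kappa=2-r$ for two clusters, and $\kappa=2$ for three or more. For fixed $\Gamma$ and $r$, and $n$-node graphs whose degrees differ by at most a factor of two, the sharp threshold for the minimizers always to coincide is $\varepsilon\sim (h(\Gamma)/\kappa)\log\log n/\log n$.

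**Key words.** normalized cut, characteristic exit time, Dirichlet partition, spectral gap, principal eigenvector, exact recovery

**AMS subject classifications.** 62H30, 05C50, 15A42, 60J10

## 1. Introduction

The multiway normalized cut is a standard objective for dividing a weighted graph into clusters [12]. Gavish and Nadler [4] gave it a dynamical meaning. Suppose that $V=A_1\uplus\dots\uplus A_s$, that each node has at most $\varepsilon$ times as much affinity to other clusters as to its own, and that the walk constrained to each cluster has absolute spectral gap at least $\Gamma>8\varepsilon$. They showed that

$$MNcut(A_1,\dots,A_s)=\sum_{j=1}^s\frac1{\tau_{A_j\to A_j^c}}+O\!\left(\frac{s\varepsilon^2}{\Gamma}\right),\tag{1.1}$$

where $\tau_{A\to A^c}$ is the characteristic exit time from $A$.

The sum in (1.1) is a clustering objective in its own right: it is the Dirichlet energy of Osting, White, and Oudet [10]. For clustering purposes, the natural strengthening of (1.1) would say that the two objectives have the same minimizer. When $\varepsilon<\Gamma/4$, the given partition is the unique minimizer of the normalized cut [7]. In this paper we ask whether it also minimizes the sum of the inverse exit times.

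We show that no bound on $\varepsilon/\Gamma$ guarantees this, even for two clusters of equal volume. Our main result is a family of examples, together with a bound showing that the disagreement in these examples has the optimal exponent. For instance, for two clusters of equal volume, with $\Gamma\to0$ and $\varepsilon/\Gamma\to0$, the worst-case fraction of the volume on which the minimizers differ is

$$\left(\varepsilon/\Gamma\right)^{(4+o(1))\Gamma/\varepsilon}.\tag{1.2}$$

For nearly regular weighted graphs on $n$ nodes, with the gap, the number of clusters and their balance fixed, we deduce a sharp threshold of order $\log\log n/\log n$ for exact agreement.

The reason for the disagreement is that the exit time weighs each node by the principal eigenvector of the walk killed on leaving its cluster. Roughly, it pays to reassign a node when these eigenvectors differ by a factor $\Gamma/\varepsilon$ across its outgoing edges. Such a factor can build up along a thin tail of a cluster, and the spectral gap limits the volume of such a tail. The exact limit is given by a function that Gouëzel, Mathéus, and Maucourant [5] found in their study of the entropy of random walks on groups.

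Section 2 sets up the two criteria, section 3 states the result, and section 4 discusses its scope and earlier work. The examples are built in section 5. Section 6 contains the proof, apart from three estimates that are left to the appendix.

## 2. Preliminaries

Throughout, $(V,W)$ is a finite connected graph with a symmetric nonnegative affinity matrix $W$ whose diagonal is positive. Write $W^{x,S}=\sum_{y\in S}W_{xy}$, $d_x=W^{x,V}$, and $\operatorname{vol}(S)=\sum_{x\in S}d_x$. We scale $W$ so that $\operatorname{vol}(V)=1$, and in examples we specify it only up to this scaling. Unless indicated otherwise, inner products and norms $\|\cdot\|_p$ refer to the probability measure $d$, and $\|\cdot\|=\|\cdot\|_2$. The random walk matrix is $P_{xy}=W_{xy}/d_x$, and $L=I-P$.

### 2.1. The two criteria

For a nonempty set $S\subsetneq V$, let

$$Ncut(S)=\frac{\sum_{x\in S}W^{x,S^c}}{\operatorname{vol}(S)},\qquad \lambda(S)=\min_{f\ne0,\ f|_{S^c}=0}\frac{\langle f,Lf\rangle}{\|f\|^2}.$$

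Thus $1-\lambda(S)$ is the largest eigenvalue of the principal submatrix $P_S$, and $\lambda(S)=1/\tau_{S\to S^c}$ in the terminology of [4]. For a partition $\mathcal S=(S_1,\dots,S_s)$ into nonempty sets, put

$$MNcut(\mathcal S)=\sum_j Ncut(S_j),\qquad Exit(\mathcal S)=\sum_j\lambda(S_j).$$

Minimizers are always taken over partitions into $s$ sets. The distance $\operatorname{dist}(\mathcal A,\mathcal S)$ is the minimum of $\sum_j\operatorname{vol}(A_j\setminus S_j)$ over all relabelings of $\mathcal S$.

### 2.2. Weakly coupled clusters

DEFINITION 2.1. *Let $s\ge2$, $\varepsilon>0$, $0<\Gamma<1$, and $0<r\le1$. A graph with a partition $\mathcal A=(A_1,\dots,A_s)$ belongs to $\mathcal G_s(\varepsilon,\Gamma,r)$ if, for all $i$ and $j$,*

1. *$W^{x,A_j^c}\le\varepsilon W^{x,A_j}$ for every $x\in A_j$;*
2. *the constrained walk $K_j(x,y)=W_{xy}/W^{x,A_j}$ on $A_j$ has only one eigenvalue, counted with multiplicity, above $1-\Gamma$;*
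3. *$\operatorname{vol}(A_i)\ge r\operatorname{vol}(A_j)$.*

We use the following result of Ling and Strohmer [7, Theorem 3.2], which they prove by showing that a semidefinite relaxation is exact.

THEOREM 2.2. *If conditions 1 and 2 hold with $\varepsilon<\Gamma/4$, then $\mathcal A$ is the unique minimizer of $MNcut$, up to relabeling.*

### 2.3. Notation

For $x\in A_j$, let $v(x)=W^{x,A_j^c}/d_x$ be the probability of leaving $A_j$ in one step. Condition 1 says that $v\le\varepsilon/(1+\varepsilon)$. Write $\lambda_j=\lambda(A_j)$, so that $\lambda_j\le Ncut(A_j)\le\varepsilon$. Let $\varphi_j$ be the corresponding unit eigenvector, positive on $A_j$ and extended by zero, and put $\varphi=\sum_j\varphi_j$.

We have $P_{A_j}=(1-v)K_j$, where functions act as diagonal matrices. Since $1-\Gamma>0$, the min-max principle shows that all eigenvalues of $I-P_{A_j}$ other than the smallest are at least $\Gamma$.

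Let $N$ be the matrix obtained from $P$ by setting the blocks $P_{A_j}$ to zero. It is nonnegative and self-adjoint, and its row sums are at most $\varepsilon$. Hence

$$\|Nf\|_p\le\varepsilon\|f\|_p,\qquad 1\le p\le\infty.\tag{2.1}$$

### 2.4. The entropy function

For $0\le\gamma<1$, define

$$h(\gamma)=2t\tanh t,\qquad\text{where } t\ge0 \text{ and }\cosh t=\frac1{1-\gamma}.\tag{2.2}$$

Differentiation gives $h'(\gamma)=2\cosh t+2t/\sinh t$. Since $\tanh t\le t\le\sinh t$,

$$4\le h'(\gamma)\le\frac4{1-\gamma}.\tag{2.3}$$

In particular $h(\gamma)\ge4\gamma$, and $h(\gamma)/\gamma$ extends continuously to $[0,1)$ with value $4$ at zero.

## 3. Main result

Set

$$R=\frac{\Gamma\sqrt r}{\varepsilon},\qquad \kappa=\begin{cases}2-r,&s=2,\\ 2,&s\ge3.\end{cases}$$

If $R>4$, then $\mathcal A$ is the unique minimizer of the normalized cut by Theorem 2.2. Our result describes how far from it a minimizer of $Exit$ can be.

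THEOREM 3.1. *Fix $s\ge2$ and $\Gamma_0,\delta\in(0,1)$. There is $R_0>4$ such that the following statements hold whenever $0<\Gamma\le\Gamma_0$, $0<r\le1$, and $R\ge R_0$.*

1. *There is a graph in $\mathcal G_s(\varepsilon,\Gamma,r)$ for which $\mathcal A$ does not minimize $Exit$ and every node has volume at least $R^{-(1+\delta)h(\Gamma)/(\kappa\varepsilon)}$. In particular, every minimizer $\mathcal S$ of $Exit$ on this graph satisfies*
$$\operatorname{dist}(\mathcal A,\mathcal S)\ge R^{-(1+\delta)h(\Gamma)/(\kappa\varepsilon)}.\tag{3.1}$$

2. *For every graph in $\mathcal G_s(\varepsilon,\Gamma,r)$, every partition with $Exit(\mathcal S)\le Exit(\mathcal A)$ satisfies*
$$\operatorname{dist}(\mathcal A,\mathcal S)\le R^{-(1-\delta)h(\Gamma)/(\kappa\varepsilon)}.\tag{3.2}$$

*For part 2, $R_0$ can be chosen independently of $s$.*

COROLLARY 3.2. *Fix $s\ge2$, $r\in(0,1]$, and $\Gamma,\delta\in(0,1)$, and let*

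$$\varepsilon_n=\frac{h(\Gamma)}{\kappa}\cdot\frac{\log\log n}{\log n}.$$

*Consider $n$-node graphs with $\max_xd_x\le2\min_xd_x$. For all sufficiently large $n$:*

1. *On some such graph in $\mathcal G_s((1+\delta)\varepsilon_n,\Gamma,r)$, the criteria $MNcut$ and $Exit$ have no common minimizer.*
2. *On every such graph in $\mathcal G_s((1-\delta)\varepsilon_n,\Gamma,r)$, the partition $\mathcal A$ is the unique minimizer of both.*

## 4. Discussion

Bound (3.2) does not involve the number of nodes, and for fixed $r$ it decays faster than every power of $\varepsilon/\Gamma$. No finite-order expansion in the coupling can therefore detect the disagreement in (3.1).

For clusters of equal volume, the threshold is halved when a third cluster is added. Two such clusters must have nearly the same exit rate. Among three, one cluster can be almost isolated while the other two exchange mass.

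### 4.1. Limitations

Our results concern the worst case over weighted graphs with loops, which is the setting of [4]. We do not claim that the threshold is attained by unweighted or geometric graphs. The parameter $\Gamma$ must stay away from $1$, and we have not estimated $R_0$.

### 4.2. The sharp constant for the values

For one cluster, [4] bounds the error in (1.1) by $16\varepsilon^2/\Gamma$ when $\varepsilon<\Gamma/8$, and notes that $16$ is not optimal. We will use the following elementary improvement. To leading order it can also be obtained from Temple's inequality [13].

PROPOSITION 4.1. *Under conditions 1 and 2 of Definition 2.1, for every $\varepsilon>0$,*

$$0\le Ncut(A_j)-\lambda_j\le\frac{\varepsilon^2}{4\Gamma}.$$

*The constant $1/4$ is optimal.*

### 4.3. Comparison to previous results

Osting, White, and Oudet [10] introduced the criterion $Exit$, noted that $\lambda(S)\le Ncut(S)$, and gave an algorithm that finds local minima of a relaxation. Later work treats its continuum limit [9] and the existence of minimizers on infinite graphs [6]. We know of no earlier theorem locating its global minimizer under hypotheses like those of Definition 2.1.

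The closest results concern cut objectives. Besides Theorem 2.2, Boedihardjo, Deng, and Strohmer [1] proved that a coupling-to-gap ratio of at most $1/2$ certifies a minimum ratio cut. They also showed that spectral clustering recovers a balanced partition when this ratio is at most a small multiple of $1/\log n$. In order of magnitude, the threshold of Corollary 3.2 lies strictly between these two conditions.

The function $h$ is the sharp lower bound of [5, Theorem 1.2] for the entropy of a symmetric walk on a group with spectral radius $1-\gamma$. Lemma 6.4 adapts the symmetrization and Jensen argument of that paper, applying it to powers of an eigenvector as in Moser iteration. Other estimates for principal eigenvectors of killed chains appear in [2, 11]. The relabeling step in Lemma 6.2 is in the spirit of the stability argument in [8].

### 4.4. Unbalanced clusters

The assumption that $R$ is large cannot be weakened to the assumption that $\Gamma/\varepsilon$ is large without losing the superpolynomial decay. Let $\Gamma\le1/2$, $\varepsilon<\Gamma/4$, and $r=(\varepsilon/4\Gamma)^2$, so that $R=1/4$. Take $A_1=\{a,x\}$ and $A_2=\{y\}$, with degrees $1-r,r,r$. Put $W_{ax}=\Gamma r$ and $W_{xy}=\varepsilon r/(1+\varepsilon)$, and place the remaining weight on loops. This graph lies in $\mathcal G_2(\varepsilon,\Gamma,r)$.

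The eigenvalue equation at $a$ gives $\varphi_1(x)\le\varphi_1(a)$, so $\varphi_1(x)^2\le1/\operatorname{vol}(A_1)$. Therefore $d_x\varphi_1(x)^2\le r$ and

$$\frac{N\varphi_2(x)}{\varphi_1(x)}\ge\frac{4\Gamma}{1+\varepsilon}>2L_{xx}.$$

By Lemma 6.1 below, $\mathcal A$ does not minimize $Exit$. Every minimizer thus reassigns at least as much volume as all of $A_2$, which is of order $(\varepsilon/\Gamma)^2$.

## 5. An extremal example

Each cluster will be a path with geometrically decreasing degrees. The tail of the first path leaks at nearly the largest allowed rate. The second path leaks at that rate from its head and hardly at all from its tail. One edge joins the two tails near their ends.

Fix $0<\delta<1-\Gamma_0$. In this section, in section 6.2, and in the proof of Lemma 6.3, asymptotic notation refers to $R\to\infty$ and is uniform in $\Gamma\le\Gamma_0$ and $r$. Implied constants may depend on $s,\delta,\Gamma_0$. Put

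$$\cosh t=\frac1{1-\Gamma-\delta},\quad \omega=e^{-2t},\quad \ell=\frac\Gamma{\Gamma+\delta},\quad \eta=(1-\delta)\varepsilon,\quad\beta=\frac\varepsilon\ell .$$

Then $t$ stays in a compact subset of $(0,\infty)$, and $\Gamma\le\ell\le\min\{\Gamma/\delta,\,1/(1+\delta)\}$. Define

$$m=\left\lceil\frac{(1+\delta)\,\ell\tanh t}{\kappa\eta}\log R\right\rceil,\qquad k_0=\lceil\sqrt m\,\rceil,\qquad m'=m-\left\lceil\frac{\log(1/r)}{2t}\right\rceil.\tag{5.1}$$

Since $\beta\le\sqrt r/R$, we have $\beta\to0$, $r\ge\beta^2$, and $R\le1/\beta$. Also $m\asymp\beta^{-1}\log R$. Consequently

$$m\beta^2=o(1),\qquad \omega^{k_0}/r=o(1),\qquad \log(1/r)=o(m),\qquad m-m'=o(m).\tag{5.2}$$

The cluster $A_j$ consists of the nodes $(j,k)$, $0\le k\le m$. The node $(j,k)$ will have degree $r_j\omega^k$, where $r_1=1$ and $r_j=r$ for $j\ge2$. Let $j_*=1$ if $s=2$, and $j_*=3$ otherwise. The edges are as follows.

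| Endpoints | Range | Weight |
|---|---|---|
| $(j,k),\ (j,k+1)$ | all $j$, $\ 0\le k<m$ | $\ell r_j\omega^{k+1}/(1+\omega)$ |
| $(2,k),\ (j_*,k)$ | $0\le k\le k_0$ | $\eta r\omega^k$ |
| $(1,k),\ (2,0)$ | $k_0<k<m$ | $\eta\omega^k$ |
| $(1,m),\ (2,m')$ | one edge | $\eta\omega^m$ |
| $(j-1,0),\ (j,0)$ | $4\le j\le s$ | $\varepsilon^2r$ |

Loops make up the prescribed degrees. Write $v_j(k)=v((j,k))$. On the first path,

$$v_1(k)=\begin{cases}(2-\kappa)\eta,&k\le k_0,\\ \eta,&k>k_0.\end{cases}\tag{5.3}$$

On the second path, (5.2) and $r\omega^{m'}\ge\omega^m$ give

$$v_2(0)=\eta+o(\varepsilon),\qquad v_2(k)=\eta\ \ (1\le k\le k_0),\qquad v_2(m')\le\eta,\tag{5.4}$$

and $v_2=0$ elsewhere. On the remaining paths $v\le\eta+2\varepsilon^2$. Thus $v\le\varepsilon/(1+\varepsilon)$ for large $R$, and each loop has probability at least $1-\ell-\varepsilon>0$. Conditions 1 and 3 of Definition 2.1 hold.

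To check condition 2, let $H$ be the walk on $\{0,\dots,m\}$ that steps down with probability $1/(1+\omega)$ and up with probability $\omega/(1+\omega)$, staying in place if the step is impossible. Its stationary distribution is $\sigma_k\propto\omega^k$. Its eigenvalues are $1$ and $\cos(i\pi/(m+1))/\cosh t$ for $1\le i\le m$ [3, section XVI.3]. By construction,

$$I-P_{A_j}=\ell(I-H)+v_j,\qquad I-K_j=(1-v_j)^{-1}\ell(I-H).$$

By min-max, each ordered eigenvalue of $I-K_j$ lies between the corresponding eigenvalue of $\ell(I-H)$ and $1+\varepsilon$ times that value. The gap of $K_j$ is therefore at least $\ell(\Gamma+\delta)=\Gamma$, and the graph belongs to $\mathcal G_s(\varepsilon,\Gamma,r)$.

Moreover, the second smallest and the largest eigenvalue of $I-K_j$ sum to at most $2\ell(1+\varepsilon)\le2$. So the gap of $K_j$ equals its absolute gap, and the example meets all the hypotheses of [4].

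## 6. Proof of the main result

### 6.1. Passing to the principal eigenvectors

Both parts of the theorem reduce to a comparison of $N\varphi$ with $\varphi$. The first lemma tells us when $\mathcal A$ can be improved.

LEMMA 6.1. *Let $x\in A_1$ satisfy $d_x\varphi_1(x)^2\le1/2$ and $L_{xx}\ge\varepsilon$. If*

$$N\varphi_2(x)>2L_{xx}\varphi_1(x),\tag{6.1}$$

*then moving $x$ to $A_2$ strictly decreases $Exit$.*

*Proof.* Let $f=\varphi_1-\varphi_1(x)\mathbf 1_x$. Since $(L-\lambda_1)\varphi_1$ vanishes on $A_1$,

$$\langle f,(L-\lambda_1)f\rangle=d_x\varphi_1(x)^2(L_{xx}-\lambda_1).$$

As $\|f\|^2\ge1/2$, we get $\lambda(A_1\setminus\{x\})\le\lambda_1+2d_xL_{xx}\varphi_1(x)^2$.

Next let $g=\varphi_2+z\mathbf 1_x$, with $z=N\varphi_2(x)/L_{xx}$. Then

$$\langle g,(L-\lambda_2)g\rangle=-2zd_xN\varphi_2(x)+z^2d_x(L_{xx}-\lambda_2)\le-d_xL_{xx}z^2.$$

By (2.1), $\|g\|^2=1+d_xz^2\le1+\varepsilon^2/L_{xx}^2\le2$. Hence $\lambda(A_2\cup\{x\})\le\lambda_2-d_xL_{xx}z^2/2$. Under (6.1) we have $z>2\varphi_1(x)$, so the decrease exceeds the increase. □

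The second lemma is an averaged converse. It applies to all competing partitions, however far they are from $\mathcal A$.

LEMMA 6.2. *Let $\varepsilon\le\Gamma/16$ and $Exit(\mathcal S)\le Exit(\mathcal A)$. After relabeling $\mathcal S$, the set $M=\bigcup_j(A_j\setminus S_j)$ satisfies*

$$\|\mathbf 1_M\varphi\|\le\frac{28}\Gamma\,\|\mathbf 1_MN\varphi\|.\tag{6.2}$$

*Proof.* Let $f_k\ge0$ be a unit vector supported in $S_k$ that attains $\lambda(S_k)$. Put

$$c_{jk}=\langle\varphi_j,f_k\rangle\ge0,\qquad \theta_j=1-\sum_kc_{jk}^2,\qquad\theta=\sum_j\theta_j.$$

Both families of vectors are orthonormal, so each row and each column of $(c_{jk}^2)$ sums to at most $1$. In particular $\theta_j\ge0$.

The matrix $L+N$ is block diagonal with blocks $I-P_{A_j}$. By section 2.3,

$$\langle f_k,(L+N)f_k\rangle\ge\Gamma-\sum_j(\Gamma-\lambda_j)c_{jk}^2.$$

Summing over $k$ and using $\sum_k\langle f_k,Lf_k\rangle\le\sum_j\lambda_j$, we obtain

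$$(\Gamma-\varepsilon)\theta\le\sum_j(\Gamma-\lambda_j)\theta_j\le\sum_k\langle f_k,Nf_k\rangle.\tag{6.3}$$

Each row and column of $(c_{jk})$ has at most one entry above $1/\sqrt2$. Relabel $\mathcal S$ so that all such entries are on the diagonal, and let $T=\sum_jc_{jj}$. Since $\sum_{j,k}c_{jk}=\langle\varphi,\sum_kf_k\rangle\le s$,

$$s-\theta=\sum_{j,k}c_{jk}^2\le T+\frac{s-T}{\sqrt2}.$$

Writing $e_j=f_j-\varphi_j$, we conclude that

$$Z:=\sum_j\|e_j\|^2=2(s-T)\le\frac{2\theta}{1-1/\sqrt2}\le7\theta.\tag{6.4}$$

The function $N\varphi_j$ vanishes on $A_j$ and satisfies $0\le N\varphi_j\le N\varphi$. The function $e_j$ vanishes outside $A_j\cup S_j$, and the sets $S_j\setminus A_j$ partition $M$. Therefore

$$\sum_j\langle f_j,Nf_j\rangle=2\sum_j\langle e_j,\mathbf 1_{S_j\setminus A_j}N\varphi_j\rangle+\sum_j\langle e_j,Ne_j\rangle\le2\sqrt Z\,\|\mathbf 1_MN\varphi\|+\varepsilon Z.$$

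With (6.3) and (6.4), this yields

$$\frac\Gamma{14}Z\le\frac{\Gamma-8\varepsilon}7Z\le2\sqrt Z\,\|\mathbf 1_MN\varphi\|.$$

Finally, $e_j=-\varphi_j$ on $A_j\setminus S_j$, so $Z\ge\|\mathbf 1_M\varphi\|^2$. □

### 6.2. Lower bound

We apply Lemma 6.1 to the graph of section 5. Write $\psi_j(k)=\sqrt{\operatorname{vol}(A_j)}\,\varphi_j((j,k))$, so that $\sum_k\sigma_k\psi_j(k)^2=1$. The next estimate is proved in the appendix.

LEMMA 6.3. *Uniformly in $j$ and $0\le k\le m$,*

$$\lambda_j=\sum_i\sigma_iv_j(i)+o(\varepsilon),\qquad \log\psi_j(k)=\frac1{\ell\tanh t}\sum_{i=1}^k\big(\lambda_j-v_j(i)\big)+o(1).$$

Since $\sigma$ gives mass $o(1)$ to $\{k>k_0\}$, equations (5.3) and (5.4) imply

$$\lambda_1=(2-\kappa)\eta+o(\varepsilon),\qquad\lambda_2=\eta+o(\varepsilon).$$

Let $\Lambda=m\eta/(\ell\tanh t)$. By (5.1), $\kappa\Lambda=(1+\delta)\log R+o(1)$. As $k_0$ and $m-m'$ are $o(m)$, the lemma gives

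$$\log\psi_1(m)=(1-\kappa+o(1))\Lambda,\qquad\log\psi_2(m')=(1+o(1))\Lambda.$$

At $x=(1,m)$ we therefore have

$$\frac{N\varphi_2(x)}{\varphi_1(x)}=\frac\eta{\sqrt r}\cdot\frac{\psi_2(m')}{\psi_1(m)}=\frac{(1-\delta)\Gamma}R\,R^{1+\delta+o(1)}=\Gamma R^{\delta+o(1)}.$$

On the other hand, $L_{xx}=\ell/(1+\omega)+\eta$ lies between $\varepsilon$ and $2\Gamma/\delta$ for large $R$. Also $d_x\varphi_1(x)^2\le\omega^m\psi_1(m)^2\to0$, because $\Lambda=o(m)$. Lemma 6.1 applies, so $\mathcal A$ does not minimize $Exit$.

Every node has volume at least $(1-\omega)r\omega^m/s$. By (5.1) and (5.2), the negative logarithm of this number is

$$(1+o(1))\,2tm=(1+o(1))\,\frac{1+\delta}{1-\delta}\cdot\frac{\Gamma\,h(\Gamma+\delta)}{\Gamma+\delta}\cdot\frac{\log R}{\kappa\varepsilon}.$$

The function $h(\gamma)/\gamma$ is at least $4$ and uniformly continuous on compact subsets of $[0,1)$. Hence the ratio of $\Gamma h(\Gamma+\delta)/(\Gamma+\delta)$ to $h(\Gamma)$ tends to $1$ as $\delta\to0$, uniformly in $\Gamma\le\Gamma_0$. Running the construction with a sufficiently small $\delta$ proves part 1 of Theorem 3.1. □

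### 6.3. Upper bound

To use (6.2), we need moments of $\varphi$ and $1/\varphi$ of as high an order as possible. They are supplied by the following lemma, also proved in the appendix.

LEMMA 6.4. *Let $K$ be a reversible Markov matrix with stationary distribution $\pi$ and spectral gap at least $\Gamma$, where $0<\Gamma\le\Gamma_0<1$. Let $\delta\in(0,1)$ and $c=\delta(1-\Gamma_0)/2$. Suppose that a positive function $u$ and positive numbers $a,p$ satisfy*

$$Ku\ge e^{-a}u,\qquad\pi(u>2)\le\frac c4,\qquad\frac4\delta\le p\le(1-\delta)\frac{h(\Gamma)}a.$$

*Then $\pi(u^p)\le2^{p+2}/c$.*

In this subsection $R$ is large in terms of $\delta$ and $\Gamma_0$ only. Note that $\varepsilon\le\varepsilon/\Gamma\le1/R$. Let $\pi_j$ be the stationary distribution of $K_j$, and let $u_j$ be the positive multiple of $\varphi_j|_{A_j}$ with $\pi_j(u_j^2)=1$. The eigenvalue equation $(1-v)K_ju_j=(1-\lambda_j)u_j$ implies

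$$(1-\lambda_j)u_j\le K_ju_j\le e^{\varepsilon-\lambda_j}u_j.\tag{6.5}$$

By the left inequality and the gap,

$$\Gamma\operatorname{Var}_{\pi_j}(u_j)\le\pi_j\big(u_j(I-K_j)u_j\big)\le\varepsilon.$$

Thus $1-1/R\le\pi_j(u_j)^2\le1$, and Chebyshev's inequality gives $\pi_j(u_j\notin[1/2,2])=O(1/R)$.

Let $\lambda^+$ and $\lambda^-$ be the largest and smallest of the $\lambda_j$, and set

$$a=\lambda^++\delta\varepsilon,\quad b=\varepsilon-\lambda^-+\delta\varepsilon,\quad p=\frac{(1-\delta)h(\Gamma)}a,\quad q=\frac{(1-\delta)h(\Gamma)}b.$$

Since $a,b\le2\varepsilon$, both $p$ and $q$ are at least $2(1-\delta)R$. For large $R$, (6.5) and Jensen's inequality give

$$K_ju_j\ge e^{-a}u_j,\qquad K_j(1/u_j)\ge1/K_ju_j\ge e^{-b}/u_j.$$

Lemma 6.4 now yields $\pi_j(u_j^p)\le3^p$ and $\pi_j(u_j^{-q})\le3^q$.

On $A_j$, the measures $\pi_j$ and $d/\operatorname{vol}(A_j)$ agree within a factor $1+\varepsilon$. Hence $\varphi_j$ and $u_j/\sqrt{\operatorname{vol}(A_j)}$ agree within a factor $\sqrt{1+\varepsilon}$. Summing over the clusters, we get

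$$\|\varphi\|_p\le4\max_j\operatorname{vol}(A_j)^{-1/2},\qquad\|1/\varphi\|_q\le4\max_j\operatorname{vol}(A_j)^{1/2}.\tag{6.6}$$

Let $M$ be as in Lemma 6.2. We may assume it is nonempty. Comparison of power means on $M$, together with (2.1), gives

$$\|\mathbf 1_M\varphi\|\ge\frac{\operatorname{vol}(M)^{1/2+1/q}}{\|1/\varphi\|_q},\qquad\|\mathbf 1_MN\varphi\|\le\varepsilon\operatorname{vol}(M)^{1/2-1/p}\|\varphi\|_p.$$

Substituting these bounds and (6.6) in (6.2), we find

$$\operatorname{vol}(M)^{1/p+1/q}\le\frac{448\,\varepsilon}{\Gamma\sqrt r}=\frac{448}R.\tag{6.7}$$

It remains to bound the exponent. We always have $\lambda^+-\lambda^-\le\varepsilon$. If $s=2$, the two normalized cuts have the same numerator, so the smaller is at least $r$ times the larger. Proposition 4.1 then gives $\lambda^+-\lambda^-\le(1-r)\varepsilon+\varepsilon^2/(4\Gamma)$. In both cases $a+b\le(\kappa+3\delta)\varepsilon$ for large $R$, and so

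$$\frac1p+\frac1q\le\frac{1+3\delta}{1-\delta}\cdot\frac{\kappa\varepsilon}{h(\Gamma)}.$$

Once $448\le R^\delta$, inequality (6.7) implies $\operatorname{vol}(M)\le R^{-(1-5\delta)h(\Gamma)/(\kappa\varepsilon)}$. Replacing $\delta$ by $\delta/5$ completes the proof of Theorem 3.1. □

### 6.4. The threshold

If $\varepsilon=\alpha\varepsilon_n$ with $\alpha>0$ fixed, then $\log R\sim\log\log n$, and therefore

$$R^{-h(\Gamma)/(\kappa\varepsilon)}=n^{-1/\alpha+o(1)}.$$

Apply Theorem 3.1 with $\delta/2$ in place of $\delta$. For $\alpha=1-\delta$, the bound (3.2) is $o(1/n)$, whereas each node has volume at least $1/(2n)$. So $\mathcal A$ is the unique minimizer of $Exit$.

For $\alpha=1+\delta$, part 1 gives a graph with $n\min_xd_x\to\infty$. Choose integers $n_x\in\{\lfloor nd_x\rfloor,\lceil nd_x\rceil\}$ with sum $n$. Replace each node $x$ by $n_x$ copies, with affinity $W_{xy}/(n_xn_y)$ between any copy of $x$ and any copy of $y$, including when $x=y$. All degrees are now $(1+o(1))/n$, and conditions 1 and 3 of Definition 2.1 are unchanged.

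For any set $S$ of original nodes, the new matrices $P_S$ and $K_j$ act as before on functions that are constant on the copies of each node. They annihilate the orthogonal complement, so only zero eigenvalues are added. Thus condition 2 and the values $\lambda(S)$ are preserved, and $\mathcal A$ still fails to minimize $Exit$.

In both cases Theorem 2.2 applies for large $n$, and Corollary 3.2 follows. □

## Appendix

*Proof of Lemma 6.3.* We drop the index $j$. Put $y_k=1-\psi(k-1)/\psi(k)$ for $1\le k\le m$, and $y_{m+1}=0$. At $k\ge1$, the equation $\ell(I-H)\psi+v\psi=\lambda\psi$ reads

$$y_k=\frac{\omega y_{k+1}}{1-y_{k+1}}+\frac{1+\omega}\ell\big(\lambda-v(k)\big).\tag{A.1}$$

Since $\lambda$ and $v(k)$ lie in $[0,\varepsilon]$, the last term has absolute value at most $2\beta$. Let $Y=4\beta/(1-\omega)$. For large $R$ we have $0<\omega/(1-Y)\le(1+\omega)/2$, and downward induction in (A.1) gives $|y_k|\le Y$ for all $k$.

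Summing (A.1), we obtain

$$(1-\omega)\sum_{i=1}^ky_i=\frac{1+\omega}\ell\sum_{i=1}^k\big(\lambda-v(i)\big)+O(\beta+m\beta^2).$$

Now $(1-\omega)/(1+\omega)=\tanh t$, and

$$\log\frac{\psi(k)}{\psi(0)}=-\sum_{i=1}^k\log(1-y_i)=\sum_{i=1}^ky_i+O(m\beta^2).$$

By (5.2), this proves the second formula with $\psi(k)/\psi(0)$ in place of $\psi(k)$.

We also have $\psi(k)/\psi(0)=e^{O(\beta k)}$ and $\sigma_k\le\omega^k$. Therefore

$$\sum_k\sigma_k\left|\big(\psi(k)/\psi(0)\big)^i-1\right|=O(\beta),\qquad i=1,2.$$

The case $i=2$ gives $\psi(0)=1+O(\beta)$, which completes the second formula. Averaging the eigenvalue equation against $\sigma$ gives $\lambda=\sigma(v\psi)/\sigma(\psi)$. By the case $i=1$, this equals $\sigma(v)+O(\varepsilon\beta)$. □

*Proof of Lemma 6.4.* Let $w=u^{p/2}$ and $\alpha=1-2/p\in[1-\delta/2,1)$. Let $\mathbb E$ denote expectation under the probability measure on pairs $(x,y)$ proportional to $\pi(x)K(x,y)w(x)w(y)$. Put $z=\log(w(x)/w(y))$. This measure is symmetric by reversibility, so

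$$\frac{\pi(u^p)}{\pi(wKw)}=\mathbb E\cosh z,\qquad\frac{\pi(u^{p-1}Ku)}{\pi(wKw)}=\mathbb E\cosh(\alpha z).$$

Define $t\ge0$ by $\cosh t=\mathbb E\cosh z$, and let $\gamma=1-1/\cosh t$. Then

$$\pi\big(w(I-K)w\big)=\gamma\,\pi(w^2).\tag{A.2}$$

The quantity $\cosh(\alpha z)$ is a concave function of $\cosh z$, because its derivative $\alpha\sinh(\alpha z)/\sinh z$ decreases in $z>0$. Jensen's inequality and $Ku\ge e^{-a}u$ thus give $e^{-a}\le\cosh(\alpha t)/\cosh t$. Taking logarithms and using the concavity of $\tanh$,

$$a\ge\int_{\alpha t}^t\tanh\xi\,d\xi\ge(1-\alpha)\,\alpha\,t\tanh t=\frac\alpha p\,h(\gamma).$$

It follows that

$$h(\gamma)\le\frac{1-\delta}{1-\delta/2}\,h(\Gamma)\le\Big(1-\frac\delta2\Big)h(\Gamma).$$

In particular $\gamma<\Gamma$, and (2.3) gives

$$\Gamma-\gamma\ge\frac{1-\Gamma_0}4\cdot\frac\delta2\,h(\Gamma)\ge c\,\Gamma.$$

By the spectral gap, the left side of (A.2) is at least $\Gamma\big(\pi(w^2)-\pi(w)^2\big)$. Hence $\pi(w)^2\ge c\,\pi(w^2)$. Splitting according to whether $u\le2$ and applying Cauchy–Schwarz, we get

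$$\sqrt{c\,\pi(w^2)}\le\pi(w)\le2^{p/2}+\tfrac12\sqrt{c\,\pi(w^2)}.$$

This rearranges to $\pi(u^p)\le2^{p+2}/c$. □

*Proof of Proposition 4.1.* The indicator of $A_j$ is a test function showing that $\lambda_j\le Ncut(A_j)$. For the other inequality, let $\mu=d/\operatorname{vol}(A_j)$ on $A_j$, so that $Ncut(A_j)=\mu(v)$. Take $f$ supported in $A_j$ with $\mu(f^2)=1$, and let $\rho=\sqrt{1-\mu(f)^2}$. The gap of $K_j$ and the bound $1-v\ge1/(1+\varepsilon)$ give

$$\frac{\langle f,Lf\rangle}{\|f\|^2}\ge\Gamma\min_{\zeta\in\mathbb R}\mu\big((1-v)(f-\zeta)^2\big)+\mu(vf^2)\ge\frac{\Gamma\rho^2}{1+\varepsilon}+\mu(vf^2).$$

By Cauchy–Schwarz,

$$\mu\big((1-f^2)_+\big)=\tfrac12\,\mu\big(|1-f|\,|1+f|\big)\le\rho.$$

Since $0\le v\le\varepsilon/(1+\varepsilon)$, the Rayleigh quotient is at least

$$\mu(v)+\frac{\Gamma\rho^2-\varepsilon\rho}{1+\varepsilon}\ge\mu(v)-\frac{\varepsilon^2}{4\Gamma}.$$

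For sharpness, take a cluster of two nodes of equal degree, with transition probability $\Gamma/2$ between them and exit probabilities $0$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$. Its constrained walk has gap at least $\Gamma$, and

$$Ncut-\lambda=\tfrac12\Big(\sqrt{\Gamma^2+\varepsilon'^2}-\Gamma\Big)\sim\frac{\varepsilon^2}{4\Gamma}\qquad(\varepsilon\to0).\quad\square$$
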